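\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Simultaneous excitation and multi-controlled $Z$ gates under perfect Rydberg blockade:\\
Global pulses are optimal in the many-atom limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ atoms that share a perfect Rydberg blockade, with Rabi frequencies at most $\Omega_{\max}$ and no decay. We treat two operations: creating a Rydberg excitation whenever at least one qubit is in $\ket1$, and the multi-controlled $Z$ gate. For every duration $T$, we prove that a single global pulse, independent of $N$, attains the least worst-case error in the limit $N\to\infty$. The competing protocols may use single-site addressing, instantaneous single-qubit gates, and ancillas coupled through the Rydberg levels. The optimal error is given by a convex extremal problem. As $\varepsilon\to0$, the shortest duration that achieves error $\varepsilon$ for all $N$ is $\Omega_{\max}T=4\sqrt{\ln(1/\varepsilon)}+o(1)$ for the excitation and $8\sqrt{\ln(1/\varepsilon)}+o(1)$ for the gate. The corresponding Gaussian error exponents remain optimal throughout the range $1\ll\Omega_{\max}T\ll\sqrt N$.
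\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Quantum optimal control asks how accurately an operation can be carried out in a given time with bounded fields. Its standard tool, the Pontryagin Maximum Principle (PMP), reduces the search to a family of extremals \cite{BSS}. It does not say which extremal is best, and the family grows with the number of qubits. Its conclusions also concern one fixed set of controls, so they leave open what better hardware could achieve.

Both issues arise for neutral atoms in the Rydberg blockade regime. A global laser splits $N$ blockaded atoms into two-level systems (TLSs) with Rabi frequencies proportional to $\sqrt k$. Astolfi, Jandura and Pupillo \cite{AJP} used this decomposition to show that, for $N=2$, the detuning of a normal extremal moves in a quartic potential. They fixed its coefficients numerically for the simultaneous excitation of two TLSs (\textbf{Case (i)}) and for the CZ gate (\textbf{Case (ii)}), and asked whether analytic insight extends to operations on more qubits. Earlier, Jandura and Pupillo \cite{JP} had found numerically that addressing the two atoms separately does not shorten the CZ gate. Global optimality has been studied for two and three TLSs by numerical solution of the Hamilton--Jacobi--Bellman equation \cite{HJB}. Computer-assisted lower bounds have been obtained for the Rydberg exposure of the CZ gate \cite{Zhao} and for minimal control times \cite{Naceur}.

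For many atoms, several constructions are known. Sequential addressing gives multi-controlled gates in a time proportional to $N$ \cite{ISM}. Adiabatic passage gives excitation and gates that are insensitive to $k$ \cite{Beterov,Pelegri}. Quantum search offers close analogues. In the present language, fixed-point search \cite{YLC14} yields an error that falls exponentially with the duration. Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ} exploited the fact that the number of marked items is an integer, and showed that search among $n$ items with error $\varepsilon$ takes $\Theta(\sqrt{n\log(1/\varepsilon)})$ queries for $\varepsilon\ge 2^{-n}$. This points to a Gaussian dependence on time, with an undetermined constant. To our knowledge, the optimal error of a many-atom blockade gate has not been determined, nor has it been decided whether addressing lowers it.

In this work we answer both questions for the many-atom versions of \textbf{Cases (i)} and \textbf{(ii)}, assuming a perfect blockade among all $N$ atoms and no decay. (a) At every fixed duration, the advantage of single-site addressing, free single-qubit gates and Rydberg-coupled ancillas over one global pulse tends to zero as $N\to\infty$. This parallels the exact optimality of Grover's algorithm for one marked item \cite{Zalka}. (b) The limiting error is the value of a convex problem. We bound it closely enough to determine the minimal duration up to an additive term that vanishes with the error. (c) In units where $\Omega_{\max}=1$, the optimal errors are $e^{-(1+o(1))T^2/16}$ and $e^{-(1+o(1))T^2/64}$ whenever $1\ll T\ll\sqrt N$.

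The proofs do not enumerate extremals. The blockade limits the speed of any sum of $n$ single-qubit observables to $\sqrt n/2$, which is the scale of its quantum fluctuations. On a suitable subset of the atoms, this forces the response of any protocol to be a band-limited function of $\sqrt k$. We show that a global pulse can match the error of every such function.

Section~\ref{sec:model} describes global and addressed driving, and Sec.~\ref{sec:problem} states the control problems and the results. Section~\ref{sec:global} constructs the global pulses. Section~\ref{sec:lower} proves that no protocol improves on them in the stated limits. Appendix~\ref{sec:app} proves two auxiliary facts.

\section{From Rydberg Blockade to Global and Addressed Protocols}\label{sec:model}

Each of the $N$ atoms has a qubit space $\mathcal G_j$, spanned by $\ket{0_j}$ and $\ket{1_j}$, and a finite-dimensional space $\mathcal R_j$ of Rydberg levels. Perfect blockade means that at most one of these atoms is in a Rydberg level. We set $\hbar=\Omega_{\max}=1$. Computational basis states are written $\ket x$, with $x\in\{0,1\}^N$, and $\zero$ is the all-zero string.

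\subsection{Global pulses}

A \emph{global pulse} of duration $T$ is a measurable function $u(t)=\Omega(t)e^{i\varphi(t)}$ on $[0,T]$ with $|u|\le1$. It drives the transition $\ket{1_j}\leftrightarrow\ket{r_j}$ of every atom. A basis state of Hamming weight $k$ is then the ground state $\ket0_k$ of a closed TLS with Hamiltonian \cite{AJP,HJB}
\begin{equation}\label{Hk}
H_k(t)=\frac{\sqrt k}{2}\Big(u(t)\,\ket0_k\,{}_k\bra1+\text{h.c.}\Big).
\end{equation}

Replace $\sqrt k$ by a complex number $z$. The amplitude for starting and ending in the ground state is an even entire function of $z$, which we write as $a_u(z^2)$. We have $a_u(0)=1$. Moreover $|a_u(z^2)|\le e^{T|\im z|/2}$, because the anti-Hermitian part of the Hamiltonian has norm at most $|\im z|/2$. Thus $a_u\in\B_{T/2}$, where
\begin{equation}
\B_\tau=\big\{q\text{ entire}:\ |q(z^2)|\le Ce^{\tau|\im z|}\text{ for some $C$ and all }z\in\mathbb C\big\}.
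\end{equation}
The class $\B_\tau$ is invariant under real translations of $\lambda=z^2$. Indeed, a translation by $b$ changes $(\im z)^2=(|\lambda|-\re\lambda)/2$ by at most $|b|$.

\subsection{General protocols}\label{sec:general}

Let $\mathcal H$ be the tensor product of the blockaded space of the atoms with an ancilla space $\mathcal A$ of any finite dimension. Let $\Pi$ project onto the states in which none of the $N$ atoms is in a Rydberg level. A \emph{qubit operator} of atom $j$ is an operator on $\mathcal G_j$, extended by zero on $\mathcal R_j$. Examples are the Pauli operators $X_j,Y_j,Z_j$.

A \emph{protocol} of duration $T$ consists of an initial ancilla state $\xi_0$ and a Hamiltonian
\begin{equation}\label{H}
H(t)=\frac12\sum_{j=1}^N\big(B_j(t)+B_j(t)^\dagger\big)+\sum_{j=1}^NK_j(t)+H_{\rm aux}(t),\qquad B_j(t)=\Omega_j(t)\Pi,
\end{equation}
integrable on $[0,T]$, with the following terms.
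\begin{itemize}
\item $\Omega_j(t):\mathcal G_j\otimes\mathcal A\to\mathcal R_j\otimes\mathcal A$ is any operator of norm at most $1$. Each atom has its own lasers, which may couple to both qubit states and may be conditioned on the ancillas.
\item $K_j(t)$ is any Hermitian qubit operator of atom $j$, of any strength. Instantaneous single-qubit gates are also allowed.
\item $H_{\rm aux}(t)$ is any Hermitian operator, of any strength, that commutes with all qubit operators. This includes local detunings, transitions among the Rydberg levels of an atom, and arbitrary ancilla dynamics conditioned on which atom is excited.
\end{itemize}
In particular, the ancillas may be further atoms inside the blockade radius, driven arbitrarily fast. A global pulse is the special case $\Omega_j=\bar u\,\ket{r_j}\bra{1_j}$, $K_j=H_{\rm aux}=0$. We write $U$ for the propagator from $0$ to $T$.

\section{The Optimal Control Problems}\label{sec:problem}

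In \textbf{Case (i)}, the protocol should create a Rydberg excitation exactly when $x\ne\zero$. With $p(x)=\|\Pi U\ket{x,\xi_0}\|^2$, its error is the sum of the two failure probabilities,
\begin{equation}\label{err1}
1-p(\zero)+\max_{x\ne\zero}p(x).
\end{equation}
For a global pulse this equals $\max_{1\le k\le N}|a_u(k)|^2$, the worst error in exciting the $N$ TLSs simultaneously.

In \textbf{Case (ii)}, the target is $G=1-2\ket\zero\bra\zero$. This is the $C_{N-1}Z$ gate conjugated by a global bit flip, a form also used for three atoms in Ref.~\cite{Locher}. It equals the $N$-qubit Toffoli gate up to single-qubit gates. The error is $1-F$, where
\begin{equation}\label{fid}
F=\min_\Psi\big\|\bra{G\Psi}U\ket{\Psi,\xi_0}\big\|_{\mathcal A}^2
\end{equation}
is the worst-case fidelity. The minimum is over pure states of the qubits together with an idle reference system. The ancillas need not return to their initial state.

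Let $\varepsilon_N^{\rm(i)}(T)$ and $\varepsilon_N^{\rm(ii)}(T)$ be the infima of these errors over all protocols of duration $T$. We compare them with
\begin{equation}\label{Edef}
\E(T)=\min_u\ \sup_{k=1,2,\dots}|a_u(k)|^2,
\end{equation}
where $u$ runs over the global pulses of duration $T$. Put
\begin{equation}
\E^{\rm(i)}(T)=\E(T),\qquad \E^{\rm(ii)}(T)=\frac{4\E(T/2)}{[1+\E(T/2)]^2}.
\end{equation}
All three theorems refer to the model of Sec.~\ref{sec:general}.

\begin{theorem}[Optimality of global pulses]\label{th:global}
Fix $T>0$, and let $\ast$ be {\rm(i)} or {\rm(ii)}. There is a global pulse of duration $T$, with $|u|=1$ and independent of $N$, whose error is at most $\E^\ast(T)$ for every $N$. Moreover,
\begin{equation}
\lim_{N\to\infty}\varepsilon_N^\ast(T)=\E^\ast(T).
\end{equation}
\end{theorem}

\begin{theorem}[The optimal error]\label{th:value}
For every $T>0$,
\begin{equation}\label{convex}
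\sqrt{\E(T)}=\min\Big\{\sup_{k=1,2,\dots}|q(k)|:\ q\in\B_{T/2},\ q(0)=1\Big\}.
\end{equation}
With $\Phi$ the standard normal distribution function,
\begin{equation}\label{sandwich}
\Phi(-T/4)^2\le\E(T)\le\min\big\{e^{-T^2/16},\ \cosh^{-2}(T/2)\big\}.
\end{equation}
Consequently, as $\varepsilon\to0$, the least $T$ with $\sup_N\varepsilon^\ast_N(T)\le\varepsilon$ is
\begin{equation}\label{times}
T^{\rm(i)}=4\sqrt{\ln(1/\varepsilon)}+o(1),\qquad T^{\rm(ii)}=8\sqrt{\ln(1/\varepsilon)}+o(1).
\end{equation}
\end{theorem}

\begin{theorem}[Durations growing with $N$]\label{th:finite}
If $T\to\infty$ and $T^2/N\to0$, then
\begin{equation}
\varepsilon_N^{\rm(i)}(T)=e^{-(1+o(1))T^2/16},\qquad
\varepsilon_N^{\rm(ii)}(T)=e^{-(1+o(1))T^2/64}.
\end{equation}
In particular, there is $c>0$ such that, for all large $N$, every error-free protocol for either operation has $T\ge c\sqrt N$.
\end{theorem}

The bounds are also close at moderate accuracy. By Eq.~\eqref{sandwich}, the shortest duration that gives the gate with fidelity $99.9\%$ for all $N$ lies between $17.1$ and $19.4$. For comparison, the numerically optimal exact CZ pulse lasts $7.612$ \cite{JP}. The $\cosh$ bound is the continuous-time form of fixed-point search \cite{YLC14}. It is the better of the two upper bounds in Eq.~\eqref{sandwich} up to $T\approx14.5$.

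\section{From Entire Functions to Global Pulses}\label{sec:global}

We use the following compactness property, proved in Appendix~\ref{sec:app}.
\begin{itemize}
\item[(C)] Let $u_m$ be global pulses whose durations have limit superior at most $T$. Then, along a subsequence, $a_{u_m}\to a_u$ pointwise on $\mathbb C$ for some global pulse $u$ of duration $T$.
\end{itemize}
It shows that the minimum in Eq.~\eqref{Edef} exists and that the nonincreasing function $\E$ is right-continuous.

\subsection{Synthesis of a pulse}

We need the characterization of quantum signal processing \cite{LYC16}, in the form of Theorems 3 and 4 of Ref.~\cite{GSLW}. \emph{Let $P$ be an odd polynomial of degree $m$, with $|P|\le1$ on $[-1,1]$ and $|P|\ge1$ on the rest of the real line. Then there are real $\phi_0,\dots,\phi_m$ such that}
\begin{equation}\label{qsp}
P(\cos\vartheta)=\bra0e^{i\phi_0\sigma_z}\prod_{l=1}^m\big(e^{i\vartheta\sigma_x}e^{i\phi_l\sigma_z}\big)\ket0 .
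\end{equation}
By analyticity this holds for all complex $\vartheta$. If $P(1)=1$, then $\sum_l\phi_l\in2\pi\mathbb Z$. Moving all $z$ rotations to one end then leaves $m$ rotations about equatorial axes. Hence, for any $h>0$, there is a piecewise constant global pulse of duration $mh$ with $a_u(z^2)=P(\cos(hz/2))$.

\begin{lemma}\label{lem:synth}
Let $f\in\B_\tau$ satisfy $f(0)=1$ and $|f|\le1$ on $[0,\infty)$. There is a global pulse $u$ of duration $2\tau$ such that $|a_u|\le|f|$ on $[0,\infty)$, and such that $a_u$ is real and nonincreasing on $(-\infty,0]$.
\end{lemma}

\begin{proof}
Write $\sinc y=(\sin y)/y$. For $h>0$ and real $g$, consider Levitan's periodization \cite{Akhiezer}
\[
f_h(g)=\sum_{l\in\mathbb Z}f\big((g+2\pi l/h)^2\big)\,\sinc^2(hg/2+\pi l).
\]
The weights $\sinc^2(hg/2+\pi l)$ sum to one. Thus $f_h$ is even and $2\pi/h$-periodic, $|f_h|\le1$, $f_h(0)=1$, and $f_h(g)\to f(g^2)$ as $h\to0$.

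The function $f(g^2)\sinc^2(hg/2)$ is integrable and has exponential type at most $\tau+h$. By the Paley--Wiener theorem, $f_h$ contains only the frequencies $lh$ with $|l|\le\tau/h+1$. It is therefore a polynomial in $\sin^2(hg/2)$:
\[
f_h(g)=\prod_{i=1}^d\Big(1-\frac{\sin^2(hg/2)}{\zeta_i}\Big),\qquad d\le\tau/h+1,\quad \zeta_i\in\mathbb C\setminus\{0\}.
\]
Set $\rho_i=\min(|\zeta_i|,1)$. Then $|1-t/\rho_i|\le|1-t/\zeta_i|$ for $0\le t\le1$. Hence the odd polynomial
\[
P(y)=y\prod_{i=1}^d\Big(1-\frac{1-y^2}{\rho_i}\Big)
\]
satisfies $|P(\cos(hg/2))|\le|f_h(g)|\le1$. Also $P(1)=1$, and $P$ increases on $[1,\infty)$.

By Eq.~\eqref{qsp}, $P(\cos(hz/2))$ is the amplitude of a pulse of duration $(2d+1)h\le2\tau+3h$. For imaginary $z$ this amplitude is real and increases with $|z|$. Let $h\to0$ and apply (C).
\end{proof}

\subsection{The convex problem}\label{sec:convex}

Lemma~\ref{lem:synth} needs a bound on the whole half-line. Equation~\eqref{convex} constrains $q$ only at the integers, and $q$ may be large between them. This difference matters, because for a general protocol only integer values of $k$ have a meaning. We remove it by using the equal spacing of the squared Rabi frequencies.

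\begin{proof}[Proof of Eq.~\eqref{convex}]
Every $a_u$ is admissible on the right-hand side. Conversely, take $q\in\B_\tau$ with $\tau=T/2$ and $q(0)=1$, and put $\mu=\sup_{k\ge1}|q(k)|$. We must show that $\E(T)\le\mu^2$.

For $\delta>0$, the function $q_\delta(\lambda)=q(\lambda)\sinc(\delta\sqrt\lambda)$ lies in $\B_{\tau+\delta}$ and tends to zero as $\lambda\to+\infty$. Its modulus therefore attains a maximum on $[0,\infty)$, of value at least $1$. Write the maximum point as $k_0+b$, with $k_0\ge0$ an integer and $0\le b<1$. The function
\[
f(\lambda)=\frac{q_\delta(\lambda+k_0+b)}{q_\delta(k_0+b)}
\]
satisfies the hypotheses of Lemma~\ref{lem:synth}, with $\tau+\delta$ in place of $\tau$. It also satisfies $|f(k-b)|\le\mu$ for all integers $k\ge1$.

Let $a\in\B_{\tau+\delta}$ be the amplitude given by the lemma, and translate back:
\[
\tilde f(\lambda)=\frac{a(\lambda-b)}{a(-b)} .
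\]
For $0\le\lambda\le b$, monotonicity gives $1\le a(\lambda-b)\le a(-b)$. For $\lambda\ge b$ we have $|\tilde f(\lambda)|\le|f(\lambda-b)|$. Thus $\tilde f(0)=1$, $|\tilde f|\le1$ on $[0,\infty)$, and $|\tilde f(k)|\le\mu$ for all integers $k\ge1$. A second application of Lemma~\ref{lem:synth} gives $\E(T+2\delta)\le\mu^2$. Let $\delta\to0$.
\end{proof}

\subsubsection*{\textbf{Case (i)}: The excitation pulse}

For $x\ge0$, consider Kummer's function as a function of its first parameter, $M_x(\lambda)={}_1F_1(\lambda;1;-x)$. It satisfies $M_x(0)=1$. Let $\ell_k(x)=e^{-x/2}L_k(x)$ be the Laguerre functions, which are orthonormal on $[0,\infty)$ and bounded by $1$ \cite{DLMF}. Appendix~\ref{sec:app} shows that
\begin{equation}\label{kummer}
|M_x(z^2)|\le e^{2\sqrt x\,|\im z|},\qquad M_x(k+1)=e^{-x/2}\ell_k(x)\quad(k=0,1,\dots).
\end{equation}
Taking $q=M_x$ with $x=T^2/16$ in Eq.~\eqref{convex} gives $\E(T)\le e^{-T^2/16}$. Taking
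\[
q(\lambda)=\frac{\cos\big(\tfrac T2\sqrt{\lambda-1}\big)}{\cosh(T/2)}
\]
gives the other upper bound in Eq.~\eqref{sandwich}. A minimizer in Eq.~\eqref{Edef} has error at most $\E(T)$ for every $N$. We check in Sec.~\ref{sec:proofs} that it has $|u|=1$.

\subsubsection*{\textbf{Case (ii)}: The gate pulse}

Let $u$ be a minimizer of duration $T/2$, and let $V_k$ be its propagator on the $k$-th TLS. Follow it by the pulse $t\mapsto-e^{i\theta}u(T/2-t)$. With $\Theta=\mathrm{diag}(1,e^{i\theta})$, the total propagator is $\Theta^\dagger V_k^\dagger\Theta V_k$. Hence the compression of $e^{-i\theta}U$ to the qubit space is diagonal, with entry
\[
1-(1-e^{-i\theta})|a_u(k)|^2
\]
on the states of weight $k$. Choose $\theta$ so that
\[
-\cos\theta=f_0:=\frac{1-\E(T/2)}{1+\E(T/2)}.
\]
After multiplication by $G$, the entry for $k=0$ has real part $f_0$. The other entries have real part at least $1-(1+f_0)\E(T/2)=f_0$. Therefore $F\ge f_0^2$, which means $1-F\le\E^{\rm(ii)}(T)$ for every $N$.

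\section{From the Blockade Speed Limit to Optimality}\label{sec:lower}

\subsection{A speed limit for collective observables}

We first pass to the frame that follows the single-qubit controls. This multiplies each $\Omega_j$ on the right by a unitary on $\mathcal G_j$, and leaves $H_{\rm aux}$ unchanged. Thus
\begin{equation}\label{frame}
U=R\,W(T,0),\qquad R=\bigotimes_jR_j .
\end{equation}
Here $R_j$ is unitary on $\mathcal G_j$ and the identity on $\mathcal R_j$, while $W(t,t')$ is the propagator of a Hamiltonian of the form \eqref{H} with all $K_j=0$. The next estimate uses the exponential conjugation method of Combes and Thomas \cite{CT}.

\begin{lemma}\label{lem:speed}
Let $S=\sum_{j\in\Lambda}O_j$, where $\Lambda$ is a set of $n$ atoms and the $O_j$ are Hermitian qubit operators of norm at most $1$. For real $s$,
\begin{equation}\label{speed}
\|e^{sS}W(t,t')e^{-sS}\|\le\exp\Big(\frac{|t-t'|}{2}\sqrt n\,\sinh|s|\Big),\qquad
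\|[S,W(t,t')]\|\le\frac{|t-t'|}{2}\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
The operator $O_j$ commutes with $H_{\rm aux}$ and with $B_l$ for $l\ne j$, and $O_jB_j=0$. For $j\in\Lambda$, conjugation by $e^{sS}$ therefore sends $B_j$ to $B_je^{-sO_j}$ and $B_j^\dagger$ to $e^{sO_j}B_j^\dagger$. All other terms are unchanged. The anti-Hermitian part of $e^{sS}He^{-sS}$ is
\[
\tfrac12(\Gamma^\dagger-\Gamma),\qquad \Gamma=\sum_{j\in\Lambda}B_j\sinh(sO_j).
\]
By the blockade, the ranges of the $B_j$ are mutually orthogonal, so $\|\Gamma\|\le\sqrt n\sinh|s|$. Since $\Gamma=(1-\Pi)\Gamma\Pi$, we have $\|\Gamma^\dagger-\Gamma\|=\|\Gamma\|$. Gr\"onwall's inequality gives the first bound. The same computation with $\Gamma=\sum_{j\in\Lambda}B_jO_j$ gives $\|[S,H]\|\le\sqrt n/2$, and Duhamel's formula gives the second bound.
\end{proof}

\subsection{From protocols to filters}

In both cases we extract a map that keeps $\ket\zero$, suppresses the other basis states and obeys the speed limit. Let $\hat m=\sum_j(1-\ket{0_j}\bra{0_j})$ count the atoms that are not in $\ket0$. We call a linear map $A:(\mathbb C^2)^{\otimes N}\to\mathcal H$ a \emph{$(\tau,\kappa)$-filter} if it has two properties.
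\begin{itemize}
\item[(F1)] There is a set $J$ of at least $N/2$ atoms such that
\[
\|e^{sS}Ae^{-sS}\|\le\exp\big[(\tau\sqrt n+\kappa n)\sinh|s|\big]
\]
for every $\Lambda\subseteq J$ with $|\Lambda|=n$, every choice of signs in $S=\sum_{j\in\Lambda}\pm X_j$, and every $s\in[-1,1]$.
\item[(F2)] $\bra\zero A^\dagger\hat mA\ket\zero\le\kappa N$.
\end{itemize}
In particular $\|A\|\le1$. For a filter we write
\begin{equation}
\nu=\|A\ket\zero\|,\qquad \mu=\max_{x\ne\zero}\|A\ket x\| .
\end{equation}

\subsubsection*{\textbf{Case (i)}}

Set $A\psi=\Pi W(T,0)(\psi\otimes\xi_0)$. The projector $\Pi$ commutes with $R$, $S$ and $\hat m$. The first bound of Lemma~\ref{lem:speed} gives (F1). The second, with $O_j=\ket{0_j}\bra{0_j}$, gives (F2). Hence $A$ is a filter, with
\begin{equation}\label{filter1}
\tau=\frac T2,\qquad\kappa=\frac{T}{2\sqrt N},\qquad\text{error}=1-\nu^2+\mu^2 .
\end{equation}

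\subsubsection*{\textbf{Case (ii)}}

Here we compare the forward and backward evolutions at time $T/2$, which halves $\tau$. We must also control the accumulated single-qubit gates $R$.

\begin{lemma}\label{lem:gate}
For each $F_0>0$ there are constants $C$ and $N_0$ with the following property. If $N\ge N_0$, every protocol of duration $T$ and fidelity $F\ge F_0$ yields a filter with
\begin{equation}\label{filter2}
\tau=\frac T4,\qquad\kappa=\frac{C(1+T)}{\sqrt N},\qquad
\nu^2\ge\frac{1+\sqrt F}2,\qquad\mu^2\le\frac{1-\sqrt F}2 .
\end{equation}
\end{lemma}

\begin{proof}
The ancilla vector in Eq.~\eqref{fid} depends linearly on the reduced density matrix of the qubits. These vectors therefore form a compact convex set. Write its point of least norm as $\sqrt F\,\xi$, with $\|\xi\|=1$. Convexity gives
\begin{equation}\label{sep}
\re\bra{G\psi,\xi}U\ket{\psi,\xi_0}\ge\sqrt F
\end{equation}
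for every unit vector $\psi$ of the qubits. Define
\begin{equation}\label{Adef}
A\psi=\tfrac12\big[W(T/2,0)(\psi\otimes\xi_0)-W(T/2,T)(R^\dagger\psi\otimes\xi)\big].
\end{equation}
Applying the unitary $RW(T,T/2)$ shows that
\[
\|A\ket x\|^2=\tfrac12\big(1-\re\bra{x,\xi}U\ket{x,\xi_0}\big).
\]
The bounds on $\nu$ and $\mu$ now follow from Eq.~\eqref{sep}.

Next we show that most $R_j$ are nearly scalar. On $\mathcal G_j$, the operator $R_j^\dagger$ is a phase times a Bloch rotation by an angle $\gamma_j\in[0,\pi]$. Choose a qubit state $\psi_j$ whose Bloch vector is perpendicular to both the $z$ axis and the rotation axis. The rotation moves this vector along a chord of length $2\sin(\gamma_j/2)$. Let $O_j$ be the Pauli operator in the direction of this chord, or zero if $\gamma_j=0$. Set $S=\sum_{j=1}^NO_j$ and $\psi=\bigotimes_j\psi_j$.

The means $\bar S$ and $\bar S'$ of $S$ in the product states $\psi$ and $R^\dagger\psi$ differ by $2\sum_j\sin(\gamma_j/2)$. Both variances are at most $N$. Put
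\[
\psi'=R^\dagger\psi\otimes\xi,\qquad\psi''=W(T,0)(\psi\otimes\xi_0).
\]
Then $\|(S-\bar S')\psi'\|\le\sqrt N$, and Lemma~\ref{lem:speed} gives $\|(S-\bar S)\psi''\|\le(1+T/2)\sqrt N$. Hence
\[
(\bar S'-\bar S)\,|\langle\psi'|\psi''\rangle|
=\big|\langle\psi'|(S-\bar S)\psi''\rangle-\langle(S-\bar S')\psi'|\psi''\rangle\big|
\le(2+T/2)\sqrt N .
\]
Since $\|G\psi-\psi\|=2^{1-N/2}$, Eq.~\eqref{sep} gives $|\langle\psi'|\psi''\rangle|\ge\sqrt{F_0}/2$ for $N\ge N_0$. Using $\gamma_j\le\pi\sin(\gamma_j/2)$, we obtain
\begin{equation}\label{angles}
\sum_j\gamma_j\le C_1(1+T)\sqrt N,
\end{equation}
where $C_1$ depends only on $F_0$.

Let $J$ consist of the atoms with $\gamma_j\le2C_1(1+T)/\sqrt N$, so that $|J|\ge N/2$. If $\sigma$ is a Pauli operator along any axis, the anti-Hermitian part of $e^{sX}\sigma e^{-sX}$ has norm at most $\sinh2|s|$. For $|s|\le1$ this gives, on $\mathcal G_j$,
\[
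\|e^{sX_j}R_j^\dagger e^{-sX_j}\|\le e^{(\gamma_j/2)\sinh2|s|}\le e^{2\gamma_j\sinh|s|}.
\]
Together with Lemma~\ref{lem:speed}, applied to each term of Eq.~\eqref{Adef}, this proves (F1) for $C\ge4C_1$.

Finally, the mean of $\hat m$ is zero in $\ket\zero$, and at most $\sum_j\sin^2(\gamma_j/2)\le\frac12\sum_j\gamma_j$ in $R^\dagger\ket\zero$. By Lemma~\ref{lem:speed}, evolution for a time $T/2$ changes either mean by at most $T\sqrt N/4$. The quadratic form of $\hat m$ is convex, so Eq.~\eqref{angles} gives (F2) for large enough $C$.
\end{proof}

\subsection{Reduction to a small subset of atoms}

A protocol may treat all atoms differently. On a well-chosen subset, however, it has an appreciable amplitude for leaving every atom in $\ket0$. We restrict to such a subset and symmetrize, as in the polynomial method \cite{Beals}. On $n$ qubits, write $S_n=\sum_{j=1}^nX_j$.

\begin{lemma}\label{lem:reduce}
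Let $A$ be a $(\tau,\kappa)$-filter with $\nu>0$. Let $1\le n\le N/4$, and put $v=\tau\sqrt n+\kappa n$. There is an operator $D_n$ on $n$ qubits that multiplies each basis state of weight $k$ by a number $\alpha_n(k)$, where
\begin{equation}\label{alpha}
\nu\,(1-4\kappa/\nu^2)_+^{n/2}\le\alpha_n(0)\le\nu,\qquad|\alpha_n(k)|\le\mu\quad(1\le k\le n).
\end{equation}
For $r_1<r_2$ and $0\le s\le1$ it satisfies
\begin{equation}\label{cone}
\|\one_{S_n\ge r_2}\,D_n\,\one_{S_n\le r_1}\|\le\exp\big[-s(r_2-r_1)+v\sinh s\big].
\end{equation}
The same bound holds with the two spectral projectors exchanged.
\end{lemma}

\begin{proof}
Choose an $n$-element set $\Lambda\subseteq J$ uniformly at random. Let $P_\Lambda$ project all atoms of $\Lambda$ onto $\ket0$. When the elements of $\Lambda$ are drawn one at a time, at least $N/4$ candidates remain at each step. So $\Lambda$ avoids a given set of $m$ atoms with probability at least $(1-4m/N)_+^n$, a convex nonincreasing function of $m$. Jensen's inequality in the state $A\ket\zero/\nu$ and (F2) yield a set $\Lambda$ with
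\[
\|P_\Lambda A\ket\zero\|^2\ge\nu^2(1-4\kappa/\nu^2)_+^n .
\]

Write $P_\Lambda A\ket\zero=\alpha_n(0)\,\ket{\zero_\Lambda}\otimes\omega$, where $\alpha_n(0)\ge0$ and $\omega$ is a unit vector of the other atoms and the ancillas. Define the operator
\[
\hat A=\bra\omega A\ket{\zero_{\Lambda^c}}
\]
on the qubits of $\Lambda$. It inherits the bound (F1) for every $S=\sum_{j\in\Lambda}\pm X_j$. Its diagonal entry at $\zero_\Lambda$ is $\alpha_n(0)$, and its other diagonal entries have modulus at most $\mu$.

Let $D_n$ be the average of $\hat A$ under conjugation by all products of the $Z_j$ and all permutations of $\Lambda$. Then $D_n$ is diagonal, depends only on the weight, and satisfies Eq.~\eqref{alpha}. These conjugations only change the signs in $S$, so $\|e^{\pm sS_n}D_ne^{\mp sS_n}\|\le e^{v\sinh s}$. Inserting the spectral projectors gives Eq.~\eqref{cone} and its exchanged version.
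\end{proof}

\subsection{The many-atom limit}

Let $c$ be the annihilation operator of a harmonic oscillator with number states $\ket k$, and let $Q=c+c^\dagger$. We say that a bounded operator $D$ has \emph{reach at most $\tau$} if
\[
\one_{Q>r+\tau}\,D\,\one_{Q<r}=\one_{Q<r}\,D\,\one_{Q>r+\tau}=0\qquad\text{for all real }r.
\]
The reach of a product is at most the sum of the reaches.

\begin{lemma}\label{lem:limit}
Fix $\tau>0$. Consider $(\tau,\kappa_N)$-filters along a sequence $N\to\infty$, with $\kappa_N=O(N^{-1/2})$, $\nu_N\to\nu>0$ and $\mu_N\to\mu$. There is an operator $D=\sum_k\alpha(k)\ket k\bra k$ of reach at most $\tau$, with $\alpha(0)=\nu$ and $|\alpha(k)|\le\mu$ for $k\ge1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:reduce} with $n=\lfloor N^{1/4}\rfloor$. Then $\kappa_Nn\to0$, so $\alpha_n(0)\to\nu$ and $v/\sqrt n\to\tau$. Along a subsequence, $\alpha_n(k)$ converges to some $\alpha(k)$ for each $k$.

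We now take the Holstein--Primakoff limit \cite{HP}. Restrict $D_n$ and $Q_n=S_n/\sqrt n$ to the symmetric subspace, identify the Dicke state of weight $k$ with $\ket k$, and extend both operators by zero for $k>n$. Then $D_n\to D$ strongly. Since $\bra{k+1}Q_n\ket k=\sqrt{(k+1)(1-k/n)}$, we have $Q_n\to Q$ on finite combinations of number states, which form a core for $Q$. It follows that $f(Q_n)\to f(Q)$ strongly for every bounded continuous $f$ (Theorems VIII.25 and VIII.20 of Ref.~\cite{RS}).

Let $r_2-r_1>\tau$. Let $f_1,f_2$ be continuous, bounded by $1$, and supported in $(-\infty,r_1]$ and $[r_2,\infty)$ respectively. Equation~\eqref{cone} gives
\[
\|f_2(Q_n)D_nf_1(Q_n)\|\le\exp\big[-\sqrt n\,\big(s(r_2-r_1)-(\tau+o(1))\sinh s\big)\big].
\]
For small fixed $s>0$ this tends to zero. Hence $f_2(Q)Df_1(Q)=0$, and likewise $f_1(Q)Df_2(Q)=0$. Such functions can be chosen to increase to the indicators of $(-\infty,r)$ and $(r+\tau,\infty)$, which proves the claim.
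\end{proof}

The next lemma connects reach with the class $\B_\tau$. Its proof is of Paley--Wiener type, and rests on the standard relation between displacement operators and Laguerre functions \cite{CG,Thangavelu}.

\begin{lemma}\label{lem:PW}
If $D=\sum_k\alpha(k)\ket k\bra k$ is bounded and has reach at most $\tau$, then
\[
\sup_{k\ge1}|\alpha(k)|^2\ge\E(2\tau)\,|\alpha(0)|^2 .
\]
\end{lemma}

\begin{proof}
The displacement $\mathcal T(\beta)=\exp(\beta c^\dagger-\bar\beta c)$ shifts $Q$ by $2\re\beta$, and $\bra k\mathcal T(\beta)\ket k=\ell_k(|\beta|^2)$ \cite{CG}. Its average over the disc $|\beta|\le\delta$ has reach at most $2\delta$. By rotation invariance this average is diagonal, with entries
\[
w(k)=\delta^{-2}\int_0^{\delta^2}\ell_k(x)\,dx .
\]
We have $|w(k)|\le1$ and $w(0)\ge e^{-\delta^2/2}$. Bessel's inequality gives $\sum_kw(k)^2<\infty$. Thus $D'=\sum_k\alpha(k)w(k)^2\ket k\bra k$ is trace class, and its reach is at most $\tau'=\tau+4\delta$.

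Let $\beta$ be real with $2\beta>\tau'$. Partition the real line into intervals $I$ of length less than $2\beta-\tau'$. Then $\one_{Q\in I}D'\mathcal T(\beta)\one_{Q\in I}=0$ for each $I$, and so $\tr D'\mathcal T(\beta)=0$. Computing this trace in the number basis gives
\[
\chi(x):=\sum_{k\ge0}\alpha(k)w(k)^2\ell_k(x)=0\qquad\text{for }x>\tau'^2/4 .
\]
The series converges uniformly and in $L^2$. By orthonormality and Eq.~\eqref{kummer}, we have $\alpha(k)w(k)^2=q(k)$ for all integers $k\ge0$, where
\[
q(\lambda)=\int_0^{\tau'^2/4}\chi(x)\,e^{x/2}M_x(\lambda+1)\,dx .
\]
The bound in Eq.~\eqref{kummer} and translation invariance show that $q\in\B_{\tau'}$. Equation~\eqref{convex} now gives
\[
\sup_{k\ge1}|\alpha(k)|^2\ge\sup_{k\ge1}|q(k)|^2\ge\E(2\tau')\,|\alpha(0)|^2\,w(0)^4 .
\]
Let $\delta\to0$ and use the right-continuity of $\E$.
\end{proof}

\subsection{Proofs of the theorems}\label{sec:proofs}

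\begin{proof}[Proof of Theorems~\ref{th:global} and~\ref{th:value}]
Section~\ref{sec:global} proved Eq.~\eqref{convex}, the upper bounds in Eq.~\eqref{sandwich}, and $\varepsilon_N^\ast(T)\le\E^\ast(T)$. For the reverse inequality in the limit, take any protocols of duration $T$ along a sequence $N\to\infty$. Pass to a subsequence along which the errors and the parameters $\nu_N,\mu_N$ of the associated filters converge. Lemmas~\ref{lem:limit} and~\ref{lem:PW} show that the limits satisfy
\begin{equation}\label{key}
\mu^2\ge\E(2\tau)\,\nu^2,
\end{equation}
which is also true if $\nu=0$.

In \textbf{Case (i)}, Eq.~\eqref{filter1} shows that the limiting error is at least $1-\nu^2+\E(T)\nu^2\ge\E(T)$. In \textbf{Case (ii)}, there is nothing to prove if the limiting fidelity $F$ is zero. Otherwise Lemma~\ref{lem:gate} supplies the filters, and Eq.~\eqref{key} gives
\[
1-\sqrt F\ge\E(T/2)\,(1+\sqrt F).
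\]
This is equivalent to $1-F\ge\E^{\rm(ii)}(T)$. Both limits in Theorem~\ref{th:global} follow.

For the lower bound in Eq.~\eqref{sandwich}, apply Lemma~\ref{lem:limit} to the filters of a minimizer in Eq.~\eqref{Edef}. We obtain an operator $D$ of reach at most $T/2$ with $\|D-\ket0\bra0\|\le\sqrt{\E(T)}$. In the state $\ket0$, the variable $Q$ is standard normal. Since $\one_{Q>T/4}D\one_{Q<-T/4}=0$,
\[
\sqrt{\E(T)}\ge\big\|\one_{Q>T/4}\ket0\bra0\one_{Q<-T/4}\big\|=\Phi(-T/4).
\]
Hence $\ln(1/\E(T))=T^2/16+O(\ln T)$ as $T\to\infty$. Since $\sup_N\varepsilon_N^\ast=\E^\ast$, solving for $T$ gives Eq.~\eqref{times}.

It remains to check that the pulses have $|u|=1$. Multiplying admissible functions in Eq.~\eqref{convex} gives $\E(T+T')\le\E(T)\E(T')$. As $0<\E<1$ on $(0,\infty)$, the function $\E$ is strictly decreasing. A minimizer with $\int_0^T|u|\,dt<T$ could be reparametrized into a shorter pulse with the same $a_u$, which is impossible. Thus $|u|=1$ almost everywhere, and the gate pulse inherits this property.
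\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
The upper bounds follow from Theorems~\ref{th:global} and~\ref{th:value}. For the lower bounds it suffices to consider protocols with error at most $1/2$. By Eqs.~\eqref{filter1} and~\eqref{filter2}, their filters have $\nu^2\ge1/2$ and $\kappa\to0$, and the error is at least $\mu^2$.

Fix $0<s\le1/2$ and put $n=\lceil\tau^2/s^6\rceil$. Eventually $n\le N/4$, and Lemma~\ref{lem:reduce} applies with
\[
\alpha_n(0)=e^{-o(\tau^2)},\qquad v=(1+o(1))\,\tau^2/s^3 .
\]
Take $r_2=-r_1=r=v(1+s^2)/2$ in Eq.~\eqref{cone}. Since $\sinh s\le s+s^3/5$, its right-hand side is at most $e^{-4vs^3/5}$. In the all-zero state, $S_n$ is a sum of $n$ independent fair signs. Using $\|D_n-\alpha_n(0)\ket\zero\bra\zero\|\le\mu$, we obtain
\begin{equation}\label{tail}
\mu\ge\alpha_n(0)\Pr(S_n\ge r)-e^{-(4/5-o(1))\tau^2}.
\end{equation}

Here $r/n\to y=s^3(1+s^2)/2$. Stirling's formula gives $\Pr(S_n\ge r)=e^{-nI(y)+o(n)}$, where
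\[
I(y)=\sum_{l\ge1}\frac{y^{2l}}{2l(2l-1)}\le\frac{y^2}{2}(1+y^2).
\]
The first term in Eq.~\eqref{tail} is therefore at least $\exp[-(1+s^2)^3\tau^2/8-o(\tau^2)]$. It dominates the second term, because $(1+s^2)^3/8<1/4$. Since $s$ is arbitrarily small, $\mu^2\ge e^{-(1+o(1))\tau^2/4}$. Substituting $\tau=T/2$ and $\tau=T/4$ gives the two exponents.

Finally, suppose that error-free protocols existed with $T/\sqrt N\to0$ along a sequence $N\to\infty$. Adding idle time, we could also arrange that $T\to\infty$. This contradicts the lower bounds just proved.
\end{proof}

\section{Conclusion}

For simultaneous excitation and for the multi-controlled $Z$ gate in a perfectly blockaded ensemble, one phase-modulated global pulse is optimal in the many-atom limit, at every duration. Single-site addressing, free single-qubit gates and Rydberg-coupled ancillas do not lower the limiting error. The Gaussian decay of that error has a direct explanation. Both operations must distinguish $\ket\zero$ from the states orthogonal to it. To do so they must connect opposite tails of its collective spin distribution, and the blockade limits the distance that can be bridged in time $T$.

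The results do not decide whether addressing helps at a fixed small $N$, including the two-atom case studied in Ref.~\cite{JP}. They do not cover finite blockade, or schemes in which the qubit atoms do not all blockade one another. The optimal pulse is obtained as a limit of piecewise constant pulses, not in closed form. A natural next step is to find an equation for its detuning, which would be the many-atom counterpart of the quartic potential of Ref.~\cite{AJP}.

\appendix
\section{Compactness and Kummer's function}\label{sec:app}

\emph{Proof of (C).} Extend the pulses by zero to a common bounded interval. A subsequence converges weak-$*$ in $L^\infty$ to a function $u$ with $|u|\le1$, supported in $[0,T]$. For fixed $z\in\mathbb C$, the corresponding solutions of the Schr\"odinger equation are uniformly bounded and uniformly Lipschitz. Every uniform limit point solves the integral form of the equation with control $u$. That solution is unique, so the Arzel\`a--Ascoli theorem gives convergence along the whole subsequence, for each $z$.

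\emph{Proof of Eq.~\eqref{kummer}.} Kummer's transformation \cite{DLMF} gives
\[
M_x(k+1)=e^{-x}\,{}_1F_1(-k;1;x)=e^{-x}L_k(x),
\]
which is the second statement. By Kummer's differential equation, $y_1(t)=M_{t^2/4}(z^2)$ satisfies
\[
\ddot y_1+\Big(\frac1t+\frac t2\Big)\dot y_1+z^2y_1=0,\qquad y_1(0)=1,\quad\dot y_1(0)=0 .
\]
The case $z=0$ is trivial. For $z\ne0$, set $y_2=-\dot y_1/z$, so that $\dot y_2=zy_1-(1/t+t/2)y_2$. For $t>0$,
\[
\frac{d}{dt}\big(|y_1|^2+|y_2|^2\big)\le4|\im z|\,|y_1|\,|y_2|\le2|\im z|\big(|y_1|^2+|y_2|^2\big).
\]
Hence $|y_1(t)|\le e^{t|\im z|}$. Taking $t=2\sqrt x$ proves the first statement.

\end{document}
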